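\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Model collapse with infinite data in auto-encoder diffusion:\\ entropy production and flat limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a diffusion model retrained on its own samples with infinite data, exact optimization and exact sampling. The denoiser is an auto-encoder. Its encoder is linear, has rank $r$ and is shared by all noise levels. Its scalar skip connection and its unrestricted decoder both depend on the noise level. For every target with finite variance and entropy, and for every encoder, we prove that one generation cannot raise the variance and cannot lower the entropy. We deduce that the training distribution approaches, in total variation, the set of \emph{flat} laws, made of $r$ arbitrary coordinates and independent white noise. This holds whether synthetic data replace the real data or accumulate with it, although maximum-likelihood training of the same network would be stationary after one generation. We exhibit curved manifolds that are learned almost perfectly and then lost, and compute the rates of loss for a frozen encoder with a Gaussian latent variable. For deterministic sampling we also prove an exact entropy law for calibrated networks of constant divergence. For stationary Gaussian fields on a large periodic lattice, it implies that retraining an optimal local denoiser on synthetic data alone leads either to white noise or to infinite variance.
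\end{abstract}

\section*{Introduction}

Generative models are increasingly trained on data that earlier models produced, and repeating this can destroy what the first model learned \cite{shumailov,mad}. Most of the theory of this \emph{model collapse} attributes it to sampling noise. That diagnosis comes with a remedy. If synthetic data are added to the real data instead of replacing it, the errors are summable, and regular likelihood-based estimators stay accurate forever \cite{gerstgrasser,dey,barzilai}.

Cui, Pehlevan and Lu \cite{cpl} examined a second cause, the architecture. They described the density generated by a two-layer denoising auto-encoder (DAE), noticed that it belongs again to their family of targets, and followed its degradation for two generations. Their analysis raises three questions. Where does the loop end? Would the degradation disappear with a better decoder, proper noise conditioning and unlimited training? Does accumulating data prevent it?

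Under maximum likelihood with infinite data, architectural bias is paid only once: a fitted model lies in the model family, so fitting it again returns it. Denoising offers no such guarantee, because a network may be able to \emph{generate} a law without being able to \emph{denoise} it. We show that for bottleneck architectures this mismatch has a sign. It is paid again at every generation, and it turns the structure outside the bottleneck into white noise.

\subsection*{Main contributions}

We keep the linear encoder and the scalar skip connection of \cite{cpl}. We let the decoder be an arbitrary function, let the decoder and the skip connection depend on the noise level, and train both to the optimum of the population loss. The target is any law with finite variance and entropy.
\begin{itemize}
\item We determine the generated density for a one-parameter family of samplers that contains the probability flow and the reverse diffusion. Its variance is at most that of the target, and its entropy is at least that of the target. For the probability flow, the entropy gain is at least the excess denoising loss (Theorems \ref{thm:law} and \ref{thm:H}).
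\item We prove that, for every sequence of encoders, the training law approaches the set of flat laws, both under replacement and under accumulation. With trained or frozen encoders the generated law does too. Under replacement, the number of generations spent away from this set is bounded in terms of $r$, the sampler and the relative entropy of the target to a Gaussian, uniformly in the dimension (Theorem \ref{thm:collapse}).
\item We show that the loss can be macroscopic even when the first generation is arbitrarily accurate. For a frozen encoder and a Gaussian latent variable, we find its rate mode by mode (Propositions \ref{prop:thin} and \ref{prop:rates}).
\item For the probability flow, we extend the entropy law to calibrated networks of constant divergence. This covers optimal local denoisers on stationary Gaussian fields. Here we obtain only a dichotomy between collapse and diverging variance (Theorem \ref{thm:div} and Corollary \ref{cor:local}).
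\end{itemize}

\subsection*{Related works}

\paragraph{Collapse and its remedies--} Retraining is locally stable if enough real data is kept \cite{bertrand}. Accumulation keeps the error bounded for linear regression \cite{gerstgrasser}, exponential families \cite{dey} and smooth likelihoods \cite{barzilai}. For Gaussian estimation the share of real data may even vanish \cite{turgeman}. The authors of \cite{barzilai} also construct irregular families in which finite-sample maximum likelihood collapses despite accumulation. The effect studied here involves no sampling noise, and at the population level it is absent for maximum likelihood.

\paragraph{Retrained diffusion models--} Error propagation across generations is bounded in \cite{fu,khelifa1}, and linear DAEs are studied in \cite{zhu}. The closest result on long-time limits is \cite{khelifa2}. There, stopping the sampler early causes collapse even with an exact score, Hermite modes are attenuated, and annealing the stopping time removes the effect. Our sampler is not stopped early. Our score error is not an assumption either: it is the error of the optimally trained network.

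\paragraph{Architecture and the generated density--} The laws generated in \cite{cpl} are flat from the first generation. Linear encoders followed by expressive networks are analyzed in \cite{chen} for data on a linear subspace. The effect of locality and other restrictions on a single generation is studied in \cite{montanari,kamb,wang,levine}. In particular, \cite{kamb} identifies the optimal local denoiser, and \cite{wang} shows that linear convolutions generate stationary Gaussian fields. Our main tool is de Bruijn's identity, as used in the entropic central limit theorem \cite{barron} and in likelihood bounds for diffusion models \cite{songml}.

\section{Problem formulation}

\paragraph{Sampling--} For $x\sim\rho$ on $\R^d$, let $x_t=x+\sqrt t\,\xi$ with $\xi$ standard Gaussian. Write $\rho_t$ for its law and $s_t=\nabla\log\rho_t$ for its score. A denoiser $f$ defines the estimate $\hat s_t(x)=(f(t,x)-x)/t$. Fix $c\ge 1/2$. The sampler starts from $\N(0,TI_d)$ and runs
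\begin{equation}\label{eq:sampler}
dX=c\,\hat s_t(X)\,d\tau+\sqrt{2c-1}\,dB_\tau,\qquad t=T-\tau,
\end{equation}
down to $t=0$. The value $c=1/2$ gives the probability flow and $c=1$ the reverse diffusion \cite{songsde,albergo}. The generated density $\hat\rho$ is the limit of the output law as $T\to\infty$. There is thus no discretization error, early stopping or prior mismatch.

\paragraph{Architecture--} The denoiser is
\begin{equation}\label{eq:net}
f(t,x)=b_t\,x+D_t(W^\top x).
\end{equation}
Here $b_t\in\R$, the decoder $D_t:\R^r\to\R^d$ is any measurable map, and the encoder $W\in\R^{d\times r}$ has orthonormal columns, with $1\le r<d$. The network of \cite{cpl} has this form, with a constant $b_t$ and a one-layer decoder. We set $k=d-r$ and write $x=(z,y)$, where $z=W^\top x$ and $y\in\R^k$ collects the orthogonal coordinates. The law of $z$ is $p$, and that of $z_t$ is $p_t$.

\paragraph{Training--} Given $W$, the pair $(b_t,D_t)$ minimizes $\E|f(t,x_t)-x|^2$ at each $t$. The encoder may be chosen by any rule. The excess denoising loss, with the likelihood weighting, is
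\begin{equation}\label{eq:excess}
\cE(\rho,W)=\frac12\int_0^\infty\E|\hat s_t(x_t)-s_t(x_t)|^2\,dt .
\end{equation}

\paragraph{Target density--} We call $\rho$ \emph{regular} if it has a finite second moment and a finite differential entropy $h(\rho)$. Equivalently, its relative entropy to a Gaussian is finite. The construction commutes with translations, so we take $\rho$ centered.

A law is \emph{flat along $W$} if $y$ is an isotropic Gaussian vector independent of $z$. We write $\dist(\rho)$ for the total variation distance from $\rho$ to the set of laws that are flat along some $W$.

\paragraph{Retraining--} Generation $g$ is trained on a law $\rho^{(g)}$ with an encoder $W_g$, and generates $\hat\rho^{(g)}$. The real data have law $\rho^{(0)}$, and
\begin{equation}\label{eq:loop}
\rho^{(g+1)}=(1-\eta_g-\alpha_g)\,\rho^{(g)}+\eta_g\,\hat\rho^{(g)}+\alpha_g\,\rho^{(0)},
\end{equation}
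with $\eta_g>0$, $\alpha_g\ge0$ and $\eta_g+\alpha_g\le1$. \emph{Replacement} is $(\eta_g,\alpha_g)=(1,0)$. \emph{Accumulation}, which keeps the real data and all past generations with equal weights, is $(1/(g+2),0)$. A \emph{fixed real fraction} $\alpha$ is $(1-\alpha,\alpha)$.

\section{Exact description of one generation}

\subsection{The generated density}

The model is governed by how well $y$ can be predicted from the noisy latent variable. Set
\[
m_t(z_t)=\E[y\mid z_t],\qquad v_t=\frac1k\E|y-m_t(z_t)|^2,\qquad v_\infty=\frac1k\E|y|^2,
\]
with $z_0=z$. The function $v_t$ is non-decreasing. For $a>0$, define a probability measure $\kappa_a$ on noise levels by
\[
\kappa_a([t,\infty))=U(t)^a,\qquad U(t)=\exp\Big(-\int_0^t\frac{ds}{v_s+s}\Big).
\]

\begin{theorem}[Generated density]\label{thm:law}
Let $\rho$ be regular and let $W$ be any encoder. The trained network has the score
\begin{equation}\label{eq:score}
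\hat s_t(z,y)=\Big(\nabla\log p_t(z),\ -\frac{y-m_t(z)}{v_t+t}\Big).
\end{equation}
The output law of \eqref{eq:sampler} converges in total variation as $T\to\infty$, and
\begin{equation}\label{eq:law}
\hat\rho=\mathrm{Law}\big(Z,\ M+\sqrt{\nu_c}\,\xi\big),\qquad \nu_c=\int v_t\,\kappa_{2c}(dt)\in[v_0,v_\infty].
\end{equation}
Here $Z\sim p$, and $\xi\sim\N(0,I_k)$ is independent of $(Z,M)$. The pair $(Z,M)$ is the limit in law of $\big(Z_0,\int_0^Tm_t(Z_t)\,\kappa_c(dt)\big)$, where $Z_t$ is the latent part of the sampler at noise level $t$, started from $p_T$.
\end{theorem}

The latent law is reproduced exactly, and the generated samples can lie near a curved manifold. However, their position off the latent space is an average of the predictions $m_t$ made at all noise levels. These are blurred versions of the correct prediction $m_0$.

\subsection{Variance and entropy}

Define the \emph{entropy production}
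\begin{equation}\label{eq:Pi}
\Pi_c=\frac k2\log(2\pi e\,\nu_c)-h(y\mid z)=\KL(\rho\,\|\,\rho^\circ)+\frac k2\log\frac{\nu_c}{v_0}\ \ge0,
\end{equation}
where $\rho^\circ$ is the law of $(z,m_0(z)+\sqrt{v_0}\,\xi)$.

\begin{theorem}[Monotonicity]\label{thm:H}
Let $\rho$ be regular and let $W$ be any encoder. Then $\hat\rho$ is regular and centered, and
\[
\E_{\hat\rho}|x|^2\le\E_\rho|x|^2,\qquad h(\hat\rho)\ge h(\rho)+\Pi_c .
\]
Consequently, for every $\gamma=\N(0,\sigma^2I_d)$,
\begin{equation}\label{eq:lyap}
\KL(\hat\rho\,\|\,\gamma)\le\KL(\rho\,\|\,\gamma)-\Pi_c .
\end{equation}
For the probability flow, $\Pi_{1/2}=\cE(\rho,W)$. For every $c$, the three conditions $\Pi_c=0$, $\hat\rho=\rho$ and flatness of $\rho$ along $W$ are equivalent.
\end{theorem}

In the experiments of \cite{cpl}, where all noise levels share one skip strength, the variance off the latent space shrinks sharply. That failure cannot occur here, since $\nu_c\ge v_0$. The samples lose variance but gain entropy, and both changes bring them closer to white noise.

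\section{Evolution of the generated density over generations}

The relative entropy in \eqref{eq:lyap} does not involve the encoder, and it is convex under the mixing \eqref{eq:loop}. It therefore controls the whole loop.

\begin{theorem}[Model collapse]\label{thm:collapse}
Let $\rho^{(0)}$ be regular. Fix $\sigma>0$ and set
\[
K=\KL\big(\rho^{(0)}\,\|\,\N(0,\sigma^2I_d)\big),\qquad A=1+2^c+\sqrt{K(2K+r)}\;e^{1+2K/k}.
\]
The following hold for every sequence of encoders.
\begin{enumerate}
\item[(i)] For every $G$,
\[
\sum_{g<G}\eta_g\,\max\big\{\dist(\rho^{(g)}),\dist(\hat\rho^{(g)})\big\}^{4c+2}\le A^{4c+2}K\Big(1+\sum_{g<G}\alpha_g\Big).
\]
\item[(ii)] If $\alpha_g=0$ for all $g$ and $\sum_g\eta_g=\infty$, then $\dist(\rho^{(g)})\to0$. This covers replacement and accumulation.
\item[(iii)] In the setting of (ii), suppose that the encoders belong to a fixed set $\mathcal W$ and satisfy
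\[
\cE(\rho^{(g)},W_g)-\inf_{W\in\mathcal W}\cE(\rho^{(g)},W)\to0 .
\]
Then also $\dist(\hat\rho^{(g)})\to0$. This covers trained encoders and frozen ones.
\end{enumerate}
\end{theorem}

Under replacement, at most $K(A/\delta)^{4c+2}$ generations are farther than $\delta$ from the flat laws. For a Gaussian mixture with covariances $\sigma^2I_d$ and centroids of norm at most $R$, one has $K\le R^2/(2\sigma^2)$, so this number is bounded uniformly in $d$. If real data are reinjected with $\alpha_g\to0$ and $\eta_g=1-\alpha_g$, part (i) gives collapse on average over generations, however slowly $\alpha_g$ decays.

The theorem gives a new role to the flat laws found in \cite{cpl}. They are all that a shallow tied network can generate. They are also all that the best possible decoder can retain.

\begin{remark}[The cause of the collapse]
The network can generate the non-flat laws that it later forgets. Suppose it were trained by maximum likelihood, with a first optimum $q$ of finite entropy. Any mixture of $\rho^{(0)}$ and $q$ that gives $q$ positive weight has $q$ as its unique optimum, by Gibbs' inequality. So every generation would output $q$.

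With a frozen encoder, one can also stop the collapse by generating $z$ first and denoising $y$ given the clean $z$. This puts $m_0,v_0$ in place of $m_t,v_t$ and outputs $\rho^\circ$. Mixtures of $\rho$ and $\rho^\circ$ share the same $(p,m_0,v_0)$, so the output never changes.
\end{remark}

\paragraph{Example 1 -- A thin curved manifold} The collapse need not be visible at the first generation.

\begin{proposition}\label{prop:thin}
Let $c=1$. Let $u\in\R^r$ be a bounded random vector, let $\varphi:\R^r\to\R^k$ be $L$-Lipschitz, and assume $k>r(1+L^2)$. Let $\rho^\varepsilon$ be the law of $(u,\varphi(u))+\varepsilon\xi$, with $\xi\sim\N(0,I_d)$ independent of $u$. Use any encoder whose excess loss is within $1$ of the infimum over all encoders. Then the Wasserstein distance $\mathsf W_2(\rho^\varepsilon,\hat\rho^\varepsilon)$ tends to $0$ as $\varepsilon\to0$.

If $(u,\varphi(u))$ is not carried by an affine $r$-plane, then the bounded-Lipschitz distance from $\rho^\varepsilon$ to the flat laws stays bounded below as $\varepsilon\to0$.
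\end{proposition}

The first model is thus as accurate as one wishes. By Theorem \ref{thm:collapse}, its descendants with trained encoders end up a fixed distance from the data, even if no sample is ever discarded. In particular, the error under accumulation is not bounded by any constant multiple of the first-generation error. This contrasts with the factor $\pi^2/6$ of \cite{gerstgrasser,dey}.

\paragraph{Example 2 -- A Gaussian latent variable} With a frozen encoder and a Gaussian latent law, the loop is diagonal.

\begin{proposition}\label{prop:rates}
Let $\rho^{(0)}$ be regular, $W_g=W$ for all $g$, and $p=\N(0,\lambda I_r)$. Let $v_-$ and $v_+$ be the values of $v_0$ and $v_\infty$ for $\rho^{(0)}$. For $n\ge1$, passing from $\rho^{(g)}$ to $\hat\rho^{(g)}$ multiplies the degree-$n$ Hermite component of $\E[y\mid z]$ by a number in $[\omega_n(v_+),\omega_n(v_-)]$, where
\[
\omega_n(v)=1-nc\int_0^\infty\Big(1+\frac{\lambda s}{v}\Big)^{-c}(1+s)^{-nc-1}\,ds\ \in(0,1).
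\]
\end{proposition}

Since $p$ is fixed, $\E[y\mid z]$ is linear under \eqref{eq:loop}. A constant multiplier $\omega$ leaves the following fraction of a mode in the training law.
\begin{center}
\begin{tabular}{ccc}
\toprule
replacement & accumulation & fixed real fraction $\alpha$, as $g\to\infty$\\
\midrule
$\omega^g$ & $\Theta\big(g^{-(1-\omega)}\big)$ & $\alpha/\big(1-(1-\alpha)\omega\big)$\\
\bottomrule
\end{tabular}
\end{center}
The choices $\omega=\omega_n(v_+)$ and $\omega=\omega_n(v_-)$ give lower and upper bounds. For a bounded manifold with noise of order one, the two multipliers merge as $d\to\infty$, because $v_+-v_-=\E|m_0|^2/k$.

When $v=\lambda$, one finds $\omega_n=1/(n+1)$ for every $c$, so adding noise to the sampler is no cure. For a thin manifold, $\delta=v/\lambda\to0$, the gap $1-\omega_n$ is of order $\sqrt\delta$ for the probability flow and $\delta\log(1/\delta)$ for the reverse diffusion. The deterministic sampler then forgets much faster.

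\section{Beyond the bottleneck: local denoisers}

Entropy production is not peculiar to \eqref{eq:net}. In this section $c=1/2$, the architecture is arbitrary, and $\cE$ still denotes the integral \eqref{eq:excess}. Call a learned score $\hat s$ \emph{admissible} for $\rho$ if it has the following properties.
\begin{enumerate}
\item[(a)] \emph{Constant divergence:} $\dv\hat s_t(x)$ does not depend on $x$.
\item[(b)] \emph{Calibration:} $\E[\hat s_t\cdot(s_t-\hat s_t)]=0$ under $\rho_t$, for every $t$.
\item[(c)] \emph{Regularity:} the field $u_t(x)=\frac12\big(\frac{x}{1+t}+\frac{\hat s_t(\sqrt{1+t}\,x)}{\sqrt{1+t}}\big)$ is measurable in $t$ and $C^1$ in $x$, and $\int_0^\infty(|u_t(0)|+\sup_x\|\nabla u_t(x)\|)\,dt<\infty$.
\end{enumerate}
Property (a) holds for all linear networks. It also holds for blind-spot networks of any depth with a skip connection, $\hat s_{t,i}(x)=-a_{t,i}x_i+\phi_{t,i}(x_{-i})$. Property (b) says that the loss is stationary in an output gain at each noise level. The field $u_t$ is the velocity of $X/\sqrt{1+t}$. Under (c) its flow from $t=\infty$ to $t=0$ is a bi-Lipschitz diffeomorphism, and $\hat\rho$ is the image of $\N(0,I_d)$.

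\begin{theorem}[Entropy law]\label{thm:div}
If $\rho$ is regular and $\hat s$ is admissible for $\rho$, then
\[
h(\hat\rho)=h(\rho)+\cE .
\]
Run \eqref{eq:loop} from a regular law, with $\alpha_g=0$, $\sum_g\eta_g=\infty$ and an admissible score at each generation. Then either $\E_{\rho^{(g)}}|x|^2\to\infty$, or the sequence $\rho^{(g)}$ has weak limit points and all of them are Gaussian.
\end{theorem}

The networks may change from one generation to the next and may grow without bound. The theorem also applies when (a) is not built into the architecture but holds at the optimum. Consider $d=L^D$ pixels on $(\mathbb Z/L\mathbb Z)^D$ and the window $V=\{-m,\dots,m\}^D$, with $L>4m$. A \emph{local denoiser} computes output $i$ as an arbitrary function of $t$ and of the patch $x_{i+V}$.

\begin{corollary}[Local denoisers]\label{cor:local}
Train a local denoiser to optimality on a non-degenerate, centered, stationary Gaussian field with covariance $\Sigma$ and patch covariance $\Sigma_V$.
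\begin{enumerate}
\item[(i)] The probability flow generates $\N(0,e^\Theta)$, where $\Theta$ is the convolution whose kernel is the central row of $\log\Sigma_V$.
\item[(ii)] The matrix $e^\Theta$ is a multiple of $\Sigma$ only if the field is white.
\item[(iii)] Under replacement, either $\Sigma^{(g)}$ converges to a multiple of $I_d$, or $\det\Sigma^{(g)}\to\infty$. For $D=m=1$ the first alternative always holds.
\end{enumerate}
\end{corollary}

We have not been able to exclude the second alternative for larger windows.

\subsection*{Conclusions}

A diffusion model with a linear bottleneck and a scalar skip connection reproduces a regular law only if that law is flat. Retraining drives every regular target towards the flat laws, even with infinite data, an ideal decoder and an ideal sampler. Accumulating data slows the process but does not stop it. The stability of maximum-likelihood loops therefore does not carry over to training by denoising.

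The analysis has limits. With changing encoders we prove convergence to the set of flat laws, not to a single one. Theorem \ref{thm:collapse} does not cover restricted decoders, such as that of \cite{cpl}, nor encoders that are non-linear or depend on the noise level. Whether those networks have a Lyapunov function remains open.

\appendix

\section{Proof of Theorem \ref{thm:law}}

\subsection{The trained network}
For a given $b$, the best decoder is $D_t(z_t)=\E[x-bx_t\mid z_t]$. Since $\E[y_t\mid z_t]=m_t(z_t)$, this gives
\[
f(t,x_t)=\big(\E[z\mid z_t],\ by_t+(1-b)m_t(z_t)\big).
\]
The loss depends on $b$ through $k[(1-b)^2v_t+b^2t]$, which is minimal at $b=v_t/(v_t+t)$. Tweedie's formula now yields \eqref{eq:score}.

For $s<t$ one can obtain $z_t$ from $z_s$ by adding independent noise. Hence $v_0\le v_s\le v_t\le v_\infty$. Regularity makes $h(p)$ and $h(y\mid z)=h(\rho)-h(p)$ finite. As $h(y\mid z)\le\frac k2\log(2\pi ev_0)$, we have $v_0>0$. Therefore
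\begin{equation}\label{eq:U}
\frac{v_0}{v_0+t}\le U(t)\le\frac{v_\infty}{v_\infty+t},
\end{equation}
and $\kappa_a$ is a probability measure with density $aU(t)^a/(v_t+t)$.

\subsection{The sampler at finite horizon}
Start the sampler from $p_T\otimes\N(0,TI_k)$, and write $(Z_t,Y_t)$ for its state at noise level $t$. The equation for $Z$ is autonomous. Its drift is smooth for $t>0$ and obeys $|\nabla\log p_t(a)|\le(3|a|+4\E|z|)/t$ \cite{pw}, so the equation is well posed. The family $p_t$ solves its Fokker--Planck equation, so $Z_t\sim p_t$. Since $\E|\nabla\log p_t(Z_t)|\le\sqrt{r/t}$, the process has an almost sure limit $Z_0\sim p$ as $t\downarrow0$.

The equation for $Y$ is linear. For $0\le s<T$, its solution is
\[
U(s)^cY_s=U(T)^cY_T+\int_s^Tm_t(Z_t)\,\kappa_c(dt)+\sqrt{2c-1}\int_s^TU(t)^c\,dB_t,
\]
with $B$ and $Y_T$ independent of $Z$. Given the path of $Z$, the vector $Y_s$ is thus an isotropic Gaussian with mean and variance
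\begin{align*}
M_s^T&=U(s)^{-c}\int_s^Tm_t(Z_t)\,\kappa_c(dt),\\
\nu_s^T&=U(s)^{-2c}\Big[TU(T)^{2c}+(2c-1)\int_s^TU^{2c}\,dt\Big]=s+U(s)^{-2c}\int_s^Tv_t\,\kappa_{2c}(dt).
\end{align*}
The last equality follows by subtracting the two identities
\[
\int_s^T(v_t+t)\,\kappa_{2c}(dt)=2c\int_s^TU^{2c}dt,\qquad
\int_s^Tt\,\kappa_{2c}(dt)=sU(s)^{2c}-TU(T)^{2c}+\int_s^TU^{2c}dt .
\]

\subsection{The limit}
Let $q^T$ be the law of $(Z_0,Y_0)$. We have $s\le\nu_s^T\le s+v_\infty$, and $\E|M_s^T|^2\le kv_\infty$ by Jensen's inequality. By convexity, the relative entropy of the law of $(Z_s,Y_s)$ to $p_s\otimes\N(0,sI_k)$ is at most $kv_\infty/s$. Pinsker's inequality and data processing give $\TV(q^T,q^s)^2\le kv_\infty/(2s)$ for all $T>s>0$. So $q^T$ converges in total variation.

Starting from $\N(0,TI_d)$ gives the same limit, because $\KL(p_T\|\N(0,TI_r))\le\E|z|^2/(2T)$. Finally, $\nu_0^T\to\nu_c$, and $(Z_0,M_0^T)$ is bounded in $L^2$. Every weak limit point $(Z,M)$ satisfies \eqref{eq:law}. Its law is unique, since convolution with a Gaussian is injective. \qed

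\section{Proof of Theorem \ref{thm:H}}

\paragraph{Variance--} Put $\beta_t^2=\E|m_t(z_t)|^2=k(v_\infty-v_t)$, which is non-increasing in $t$. Each $m_t(Z_t)$ is centered, so $\E M=0$. By the inequalities of Minkowski and Fatou,
\[
\E|M|^2\le\Big(\int\beta_t\,\kappa_c(dt)\Big)^2=2\iint_{s<t}\beta_s\beta_t\,\kappa_c(ds)\kappa_c(dt)\le2\int\beta_s^2\,U(s)^c\,\kappa_c(ds).
\]
Since $2U^c\,d\kappa_c=d\kappa_{2c}$, the right side equals $k(v_\infty-\nu_c)$. Thus $\E|M+\sqrt{\nu_c}\xi|^2\le kv_\infty$, while the latent law is unchanged.

\paragraph{Entropy--} Conditioning on $M$ can only reduce entropy, so
\[
h(\hat\rho)\ge h(p)+\tfrac k2\log(2\pi e\nu_c)=h(\rho)+\Pi_c .
\]
Inequality \eqref{eq:lyap} follows from $\KL(\rho\|\gamma)=\E|x|^2/(2\sigma^2)+\frac d2\log(2\pi\sigma^2)-h(\rho)$.

\paragraph{Excess loss--} Let $I$ denote Fisher information. For a regular law, de Bruijn's identity \cite{barron} reads
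\begin{equation}\label{eq:debruijn}
h(\rho_T)-h(\rho)=\frac12\int_0^TI(\rho_t)\,dt .
\end{equation}
The scores of the networks \eqref{eq:net} with a given encoder form a linear space, and $\hat s_t$ is the projection of $s_t$ on it in $L^2(\rho_t)$. Hence $\E|\hat s_t-s_t|^2=I(\rho_t)-I(p_t)-k/(v_t+t)$. Apply \eqref{eq:debruijn} to $\rho$ and to $p$:
\[
\cE=\lim_{T\to\infty}\Big[h(y_T\mid z_T)+\frac k2\log U(T)\Big]-h(y\mid z).
\]
The entropy $h(y_T\mid z_T)$ lies between $\frac k2\log(2\pi eT)$ and $\frac k2\log(2\pi e(T+v_\infty))$. For $c=1/2$ we have $TU(T)=\nu_0^T\to\nu_{1/2}$. This proves $\cE=\Pi_{1/2}$, and also
\begin{equation}\label{eq:Phi}
h(\rho)+\cE(\rho,W)=h(p)+\frac k2\log(2\pi e\nu_{1/2}),\qquad
\log\nu_{1/2}=\int_0^\infty\Big(\frac1{1+t}-\frac1{v_t+t}\Big)dt .
\end{equation}

\paragraph{Equality--} Let $S=\E|z|^2$. We first show that, for every $t>0$,
\begin{equation}\label{eq:L1}
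\E|m_0(z)|\le\sqrt{k(v_t-v_0)}+\beta_0\sqrt{S/t}.
\end{equation}
By orthogonality, $\E|m_0(z)-m_t(z_t)|^2=k(v_t-v_0)$. It remains to bound $\E|m_t(z_t)|$. Let $\phi=m_t/|m_t|$, with $\phi=0$ where $m_t=0$, and let $\psi(a)=\E\phi(a+\sqrt t\xi)$. Pinsker's inequality gives $|\psi(a)-\psi(0)|\le|a|/\sqrt t$. Since $m_0(z)$ is centered,
\[
\E|m_t(z_t)|=\E[m_0(z)\cdot\phi(z_t)]=\E\big[m_0(z)\cdot(\psi(z)-\psi(0))\big]\le\beta_0\sqrt{S/t}.
\]
This proves \eqref{eq:L1}.

If $\hat\rho=\rho$, then $\Pi_c=0$ by \eqref{eq:lyap}. If $\Pi_c=0$, then \eqref{eq:Pi} gives $\rho=\rho^\circ$ and $v_t=v_0$ for all $t$. Letting $t\to\infty$ in \eqref{eq:L1} gives $m_0=0$, so $\rho$ is flat along $W$. If $\rho$ is flat along $W$, then $M=0$ and $\nu_c=v_0$, so $\hat\rho=\rho$. \qed

\section{Proof of Theorem \ref{thm:collapse}}

\subsection{Small entropy production forces flatness}

\begin{lemma}\label{lem:dist}
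Let $\rho$ be centered with $\KL(\rho\|\N(0,\sigma^2I_d))\le K$, and put $\Lambda=\E|m_0(z)|/(2\sqrt{v_0})$.
\begin{enumerate}
\item[(a)] $\dist(\hat\rho)\le\Lambda$ and $\dist(\rho)\le\Lambda+\sqrt{\Pi_c/2}$.
\item[(b)] If $\Pi_c\le1/2$, then $\Lambda\le(A-1)\,\Pi_c^{1/(4c+2)}$.
\item[(c)] Both $\dist(\rho)$ and $\dist(\hat\rho)$ are at most $A\,\Pi_c^{1/(4c+2)}$.
\item[(d)] $\cE\le K$, and $\cE\le C\,\Pi_c^{1/(2c)}$ with $C$ depending only on $K$ and $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chain rule and the maximal entropy of Gaussians give
\[
K\ge\frac r2\Big(\frac{S}{r\sigma^2}-1-\log\frac S{r\sigma^2}\Big)+\frac k2\Big(\frac{v_0}{\sigma^2}-1-\log\frac{v_0}{\sigma^2}\Big)+\frac{\beta_0^2}{2\sigma^2}.
\]
The three terms are non-negative, and $a-1-\log a\ge a/2-1$ for $a>0$. Therefore
\begin{equation}\label{eq:apriori}
S\le(4K+2r)\sigma^2,\qquad v_0\ge\sigma^2e^{-1-2K/k},\qquad\beta_0^2\le2K\sigma^2 .
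\end{equation}

(a) We use $\TV(\N(a,vI),\N(0,vI))\le|a|/(2\sqrt v)$. It shows that $\rho^\circ$ is within $\Lambda$ of $p\otimes\N(0,v_0I_k)$. Also $\TV(\rho,\rho^\circ)\le\sqrt{\Pi_c/2}$, by \eqref{eq:Pi} and Pinsker's inequality. Next, $\E|M|\le\sup_t\E|m_t(z_t)|\le\E|m_0(z)|$ and $\nu_c\ge v_0$. So $\hat\rho$ is within $\Lambda$ of $p\otimes\N(0,\nu_cI_k)$.

(b) The case $\Pi_c=0$ is covered by Theorem \ref{thm:H}. For $0<\Pi_c\le1/2$, equation \eqref{eq:Pi} gives
\begin{equation}\label{eq:nu}
k(\nu_c-v_0)/v_0\le k(e^{2\Pi_c/k}-1)\le4\Pi_c .
\end{equation}
By monotonicity of $v_t$ and \eqref{eq:U},
\[
\nu_c-v_0\ge(v_t-v_0)U(t)^{2c}\ge(v_t-v_0)(1+t/v_0)^{-2c}.
\]
Insert these bounds and \eqref{eq:apriori} in \eqref{eq:L1}, with $t=av_0$:
\[
\Lambda\le\sqrt{\Pi_c}\,(1+a)^c+\sqrt{K(2K+r)}\;e^{1+2K/k}\,a^{-1/2}.
\]
Now take $a=\Pi_c^{-1/(2c+1)}\ge1$.

(c) For $\Pi_c\le1/2$, combine (a) and (b). For $\Pi_c>1/2$, the claimed bound exceeds $1$.

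(d) Inequality \eqref{eq:lyap} with $c=1/2$ gives $\cE\le K$. We may therefore assume $\Pi_c\le1/2$. Let $dv$ be the Stieltjes measure of $v_t-v_0$ on $[0,\infty)$. Its mass is at most $\beta_0^2/k$. Fubini's theorem gives $\nu_c-v_0=\int U^{2c}dv$. By H\"older's inequality and \eqref{eq:nu},
\[
k(\nu_{1/2}-v_0)/v_0\le(4\Pi_c)^{1/(2c)}(\beta_0^2/v_0)^{1-1/(2c)}.
\]
By \eqref{eq:Pi}, $\cE=\Pi_{1/2}\le\Pi_c+k(\nu_{1/2}-v_0)/(2v_0)$. Conclude with \eqref{eq:apriori}.
\end{proof}

\subsection{Summation over generations}

\begin{lemma}\label{lem:seq}
Let $a_g,e_g\ge0$ and $C,\theta>0$. Assume that $\sum\eta_g=\infty$, $\sum e_g<\infty$, $\sum\eta_ga_g^\theta<\infty$ and $a_{g+1}\ge a_g-C\eta_g-e_g$. Then $a_g\to0$.
\end{lemma}

\begin{proof}
Suppose that $a_g\ge3\delta>0$ infinitely often. Take such a $g$ with $\sum_{j\ge g}e_j\le\delta$, and let $g'$ be the first index with $\sum_{j=g}^{g'}\eta_j\ge\delta/C$. Then $a_j\ge\delta$ for $g\le j\le g'$. So $\sum_{j\ge g}\eta_ja_j^\theta\ge\delta^{\theta+1}/C$ for arbitrarily large $g$, which is a contradiction.
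\end{proof}

\paragraph{Part (i)--} Let $F_g=\KL(\rho^{(g)}\|\N(0,\sigma^2I_d))$, and let $\Pi^{(g)}$ be the entropy production of generation $g$. Convexity and \eqref{eq:lyap} give
\[
F_{g+1}\le(1-\alpha_g)F_g+\alpha_gK-\eta_g\Pi^{(g)} .
\]
By induction, every $\rho^{(g)}$ is centered and regular, with $F_g\le K$. Summing over $g$,
\begin{equation}\label{eq:budget}
\sum_{g<G}\eta_g\Pi^{(g)}\le K\Big(1+\sum_{g<G}\alpha_g\Big).
\end{equation}
Lemma \ref{lem:dist}(c) completes the proof of (i).

\paragraph{Part (ii)--} We have $\TV(\rho^{(g+1)},\rho^{(g)})\le\eta_g$. Apply Lemma \ref{lem:seq} to $a_g=\dist(\rho^{(g)})$, using (i).

\paragraph{Part (iii)--} Let $h_g=h(\rho^{(g)})$. By concavity of entropy and Theorem \ref{thm:H}, the sequence $h_g$ is non-decreasing. It is bounded, because the variance does not increase.

Define $\Phi(\rho)=h(\rho)+\inf_{W\in\mathcal W}\cE(\rho,W)$. This functional is concave. Indeed, $v_t$ is a minimum of linear functionals of $\rho$, the map $v\mapsto-1/(v+t)$ is concave and increasing, and $h(p)$ is concave. So \eqref{eq:Phi} writes $\Phi$ as an infimum of concave functionals.

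Put $a_g=\Phi(\rho^{(g)})-h_g\in[0,K]$. Since $\Phi(\hat\rho^{(g)})\ge h(\hat\rho^{(g)})\ge h_g$, concavity gives
\[
a_{g+1}\ge(1-\eta_g)(h_g+a_g)+\eta_gh_g-h_{g+1}\ge a_g-K\eta_g-(h_{g+1}-h_g).
\]
Lemma \ref{lem:dist}(d) and \eqref{eq:budget} give $\sum\eta_ga_g^{2c}<\infty$. Hence $a_g\to0$ by Lemma \ref{lem:seq}, and $\cE(\rho^{(g)},W_g)\to0$ by hypothesis.

The quantity $\Lambda$ does not depend on $c$. Lemma \ref{lem:dist}(b), used with $c=1/2$, shows that it tends to $0$ along the loop. Lemma \ref{lem:dist}(a) then gives $\dist(\hat\rho^{(g)})\to0$. \qed

\section{Proofs for the examples}

\subsection{Proposition \ref{prop:thin}}
We center the target. For $c=1$, the process $(Z_t)_{t\le T}$ has the law of $z$ plus an independent Brownian motion, by time reversal \cite{hp}. We realize it in this way, on the same space as $(z,y)$. Jensen's inequality gives
\[
\E|y-M_0^T|^2\le k\int_0^Tv_t\,\kappa_1(dt)+kv_\infty U(T)\ \longrightarrow\ k\nu_{1/2}.
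\]
Also $\nu_1\le\nu_{1/2}$, since $v_t$ is non-decreasing. Hence $\mathsf W_2(\rho^\varepsilon,\hat\rho^\varepsilon)^2\le2k\nu_{1/2}$ for every encoder.

Let $\varepsilon\le1$, and let $C$ denote constants independent of $\varepsilon$. For the encoder onto the first $r$ coordinates, predicting $y$ by applying $\varphi$ to the noisy latent variable gives $kv_t\le k\varepsilon^2+L^2r(\varepsilon^2+t)$. So $v_t+t\le(1+L^2)(\varepsilon^2+t)$. Use this for $t\le1$ and $v_t\le C$ for $t\ge1$ in \eqref{eq:Phi}. As $h(p)\le C$, we obtain
\[
h(\rho^\varepsilon)+\inf_W\cE(\rho^\varepsilon,W)\le C+\frac{k}{1+L^2}\log\varepsilon .
\]
Every encoder has $h(p)\ge r\log\varepsilon$. For the encoder used, \eqref{eq:Phi} therefore gives
\[
\frac k2\log\nu_{1/2}\le C+\Big(\frac k{1+L^2}-r\Big)\log\varepsilon\ \longrightarrow\ -\infty .
\]
This proves the first claim.

If the second claim failed, a sequence of flat laws would converge weakly to the law of $(u,\varphi(u))$. Along a subsequence their orthonormal frames converge. In the limiting frame, $y$ is a weak limit of isotropic Gaussians, so it is an isotropic Gaussian or a constant. It is bounded, so it is constant. Then $(u,\varphi(u))$ is carried by an affine $r$-plane, which was excluded. \qed

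\subsection{Proposition \ref{prop:rates}}
All the laws in the loop have latent marginal $p$. One generation does not decrease $v_0$, by \eqref{eq:law}, and does not increase $v_\infty$. Under mixing, $v_0$ is concave and $v_\infty$ is linear. Hence $v_-\le v_0\le v_\infty\le v_+$ at every generation.

Put $\vartheta_t=\lambda/(\lambda+t)$. The Gaussian vectors $z$ and $z_t$ have correlation $\vartheta_t^{1/2}$. The latent sampler is linear, and $Z_0$ equals $\vartheta_t^cZ_t$ plus independent noise. So $Z_0$ and $Z_t$ have correlation $\vartheta_t^{c-1/2}$. Write $m_0=\sum_n\mu_n$ for the Hermite expansion. Two applications of Mehler's formula give
\[
\E[m_t(Z_t)\mid Z_0]=\sum_n\vartheta_t^{nc}\mu_n(Z_0).
\]
Integrate against $\kappa_c$ and let $T\to\infty$, which the bounded second moments permit. The multiplier of $\mu_n$ is
\[
\int\vartheta_t^{nc}\,\kappa_c(dt)=1-nc\int_0^\infty U(\lambda s)^c(1+s)^{-nc-1}ds .
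\]
The bounds \eqref{eq:U} finish the proof. \qed

\section{Proofs of Theorem \ref{thm:div} and Corollary \ref{cor:local}}

\subsection{The entropy law}
By (a), (c) and Liouville's formula, the flow has a constant Jacobian determinant, and
\[
h(\hat\rho)=\frac d2\log(2\pi e)+\frac12\int_0^\infty\Big(\frac d{1+t}+\dv\hat s_t\Big)dt .
\]
Since $h(\rho_T)-\frac d2\log(2\pi e(1+T))\to0$, identity \eqref{eq:debruijn} gives the same formula for $h(\rho)$, with $-I(\rho_t)$ in place of $\dv\hat s_t$. Integration by parts and (b) give
\[
\dv\hat s_t=\E_{\rho_t}\dv\hat s_t=-\E[\hat s_t\cdot s_t]=-\E|\hat s_t|^2=\E|\hat s_t-s_t|^2-I(\rho_t).
\]
Subtracting the two formulas proves $h(\hat\rho)=h(\rho)+\cE$. The flow is Lipschitz, so $\hat\rho$ is regular.

\subsection{The dichotomy}
We first prove a rigidity statement: if regular laws $q_j$ converge weakly to $q$ and have admissible scores with $\cE_j\to0$, then $q$ is Gaussian.

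Along a subsequence, the score error tends to $0$ in $L^2(q_{j,t})$ at some fixed $t>0$. The densities $q_{j,t}$ converge locally uniformly to $q_t>0$. Let $\phi\in C_c^\infty(\R^d)$ satisfy $\int\phi\,dx=0$. Property (a) gives $\int\hat s_{j,t}\cdot\nabla\phi\,dx=0$. Therefore
\[
\int\log q_{j,t}\;\Delta\phi\,dx=\int(\hat s_{j,t}-\nabla\log q_{j,t})\cdot\nabla\phi\,dx\ \longrightarrow\ 0 .
\]
So $\Delta\log q_t$ is constant. Any Gaussian convolution satisfies $|\log q_t(x)|\le C(1+|x|^2)$, and a harmonic function of quadratic growth is a polynomial of degree at most two. Hence $q_t$ is Gaussian. Dividing characteristic functions shows that $q$ is Gaussian.

Along the loop, concavity gives $h(\rho^{(g+1)})\ge h(\rho^{(g)})+\eta_g\cE_g$. Suppose that the second moment does not tend to infinity. It is then bounded along a subsequence, so weak limit points exist. The non-decreasing entropy is also bounded, so $\sum\eta_g\cE_g<\infty$.

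Let $q$ be a non-Gaussian law, and let $d_{\rm BL}$ be the bounded-Lipschitz distance. By rigidity, there is $\delta>0$ such that $\cE_g\ge\delta$ whenever $d_{\rm BL}(\rho^{(g)},q)\le\delta$. The numbers $a_g=(\delta-d_{\rm BL}(\rho^{(g)},q))_+$ then satisfy $a_g\le\cE_g$ and $a_{g+1}\ge a_g-2\eta_g$. Lemma \ref{lem:seq} gives $a_g\to0$, so $q$ is not a limit point. \qed

\subsection{Local denoisers}
\paragraph{Part (i)--} The optimal output at pixel $i$ is the conditional mean of $x_i$ given the noisy patch. Tweedie's formula for the patch gives $\hat s_t(x)=-A_tx$, where $A_t$ is the convolution whose kernel is the central row of $(\Sigma_V+t)^{-1}$. This score is linear, it is optimal in a linear space, and $A_t-I_d/(1+t)=O((1+t)^{-2})$. So it is admissible.

The matrices $A_t$ are symmetric and commute. The flow is therefore $e^{\Theta/2}$, with $\Theta=\int_0^\infty(I_d/(1+t)-A_t)\,dt$. The integral formula for the matrix logarithm gives (i).

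\paragraph{Vanishing loss--} Put $R_t=(\Sigma+t)^{-1}-A_t$. The squared score error is $\ell_t=\tr R_t$, and it vanishes only if $R_t=0$. The formula for $A_t$ also gives $\tr((\Sigma+t)R_t)=0$. Since $\Theta-\log\Sigma=\int_0^\infty R_t\,dt$,
\begin{equation}\label{eq:traces}
\tr(\Theta-\log\Sigma)=\int_0^\infty\ell_t\,dt=2\cE,\qquad
\tr\big(\Sigma(\Theta-\log\Sigma)\big)=-\int_0^\infty t\,\ell_t\,dt .
\end{equation}

We claim that $\ell_t=0$ for almost every $t$ forces $\Sigma$ to be a multiple of $I_d$, even if $\Sigma$ is only positive semi-definite. In that case almost every resolvent of $\Sigma$ has its kernel supported in $V$. So does every spectral projector of $\Sigma$, being a linear combination of such resolvents. The symbol $P$ of a projector is then a trigonometric polynomial of degree at most $m$ in each variable, with $P^2=P$ on the frequency grid. As $L>4m$, this identity holds on the whole torus. By continuity $P$ is constant, which proves the claim.

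\paragraph{Part (ii)--} If $e^\Theta=a\Sigma$, the two identities \eqref{eq:traces} give $\log a\ge0$ and $\log a\le0$. Hence $\cE=0$, and the claim applies.

\paragraph{Part (iii)--} By \eqref{eq:traces}, $\log\det\Sigma^{(g)}$ increases by $2\cE_g$ at each step. If it stays bounded, then $\cE_g\to0$. The excess loss is invariant under rescaling of $\Sigma$, and $\ell_t$ is continuous in $\Sigma$ for $t>0$. By Fatou's lemma and the claim, every limit point of $d\,\Sigma^{(g)}/\tr\Sigma^{(g)}$ equals $I_d$. The determinant converges, so $\Sigma^{(g)}$ converges to a multiple of $I_d$.

Finally let $D=m=1$, and write $\langle\cdot\rangle$ for the average over frequencies $\theta$. After one generation the spectrum is $\mathsf S\propto e^{a\cos\theta}$. Then $\chi=\langle\mathsf S\cos\theta\rangle/\langle\mathsf S\rangle$ has the sign of $a$, and $|\chi|\le1$. The symbol of $A_t$ is affine in $\cos\theta$ and satisfies
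\[
\langle(\mathsf S+t)A_t\rangle=1,\qquad\langle(\mathsf S+t)A_t\cos\theta\rangle=0 .
\]
Under the normalized weight $\mathsf S+t$, its covariance with $\cos\theta$ is thus $-\langle\mathsf S\cos\theta\rangle/\langle\mathsf S+t\rangle^2$. So its slope has the sign of $-a$, and the next coefficient $a'$ has the sign of $a$. Combining the identities \eqref{eq:traces} gives
\[
\chi\,(a-a')=\frac1d\int_0^\infty\Big(1+\frac t{\langle\mathsf S\rangle}\Big)\ell_t\,dt\ge\frac{2\cE}d .
\]
Hence $|a|-|a'|\ge2\cE/d$. Summing over generations gives $\sum_g\cE_g<\infty$, so the determinant stays bounded. \qed

\end{document}
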